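# Learning the Fastest Duals for Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinitz, Im, Lavastida, Moseley and Vassilvitskii showed how to speed up the Hungarian method by starting it from learned dual prices. Their learner minimizes a proxy: the distance to an optimal dual, which bounds the running time from above. We ask whether one can learn the starting point that is actually fastest.

The answer has three parts. First, few samples suffice. On $n$ vertices, the true iteration count has pseudo-dimension $\Theta(n\log n)$ as a function of the starting point, for arbitrary real costs. Second, optimal duals can be the wrong training data. Any learner that sees only optimal solutions can be forced into $\Omega(n)$ augmenting phases, the worst possible order, on a distribution where one fixed starting point always finishes in 14 iterations. Third, even when the distribution is known, it is NP-hard to tell these two running times apart. For $b$-matching with demands at most $B\le 2^n$, the pseudo-dimension of the number of phases is $\Theta(n\log(nB))$.

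## 1 Introduction

When similar optimization problems are solved repeatedly, past instances can suggest a starting point, or *seed*, for the next one. Dinitz et al. [1] made this rigorous for minimum-weight perfect matching in bipartite graphs. They learn dual prices, repair them if they are infeasible, and run the Hungarian method from the result. The number of iterations is at most three times the $\ell_1$ distance from the seed to an optimal dual, and they learn a seed that nearly minimizes the expectation of this distance.

Later work changed the distance and improved the learner [2–6], but kept the plan of minimizing an upper bound. Such a guarantee does not compare the running time from the learned seed with the running time from any other seed. This leaves a basic question:

> *Can we learn a seed that is nearly as fast as the fastest seed for the distribution?*

There are three possible obstacles.

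1. **Generalization.** The running time is a discontinuous function of the seed, produced by a long adaptive computation. A seed that is fast on the samples might be slow on new instances.
2. **Information.** The existing learners reduce each training instance to its optimal solutions. This might discard what is needed to choose a fast seed.
3. **Computation.** A fast seed might be hard to find even when the distribution is known.

### 1.1 Our Contributions

We show that the first obstacle can be overcome and that the other two cannot.

We use two measures of time. An *iteration* is one dual update, which is what the experiments of [1] count. A *phase* is a run of iterations that ends when the matching grows. Efficient implementations carry out a phase's dual updates with one shortest-path computation. No seed needs more than $n/2$ phases.

**Theorem 1 (Informal).** *For the warm-started algorithm of [1], the following hold.*

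- *Every measure of the execution has pseudo-dimension $O(n\log n)$, and this is tight for iterations and for phases. In particular, $\tilde O(n^3/\epsilon^2)$ samples suffice to come within $\epsilon$ of the smallest expected number of phases.*
- *For every learner that sees only optimal solutions, there is a distribution on which its seed needs $\Omega(n)$ phases, while another seed always needs at most 14 iterations.*
- *It is NP-hard to distinguish distributions with a seed that always needs at most 14 iterations from those on which every seed needs $\Omega(n)$ phases with high probability.*

Both gaps are optimal, up to a constant, for the number of phases. They persist if the learner outputs polynomially many seeds and an oracle picks the best one for each instance.

The first result rests on two facts. The execution is determined by one optimal matching of each size, together with polynomially many linear tests on the seed. Moreover, the matchings for *all* sample instances can be recovered from a single vector of $n$ counters. The other two results use a six-vertex gadget with a noisy edge. This edge affects no optimal solution, but it costs an extra phase when the seed orders the gadget's vertices badly.

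The upper bound also covers the tightening heuristic used in the experiments of [1]. The lower bounds are for the algorithm analyzed there, which does not use that heuristic.

### 1.2 Related Work

**Learned duals.** Chen et al. [2] bound the running time by the number of wrong coordinates. Sakaue and Oki use $\ell_\infty$ distance [3], and then distance to the set of optimal duals [4]. Khodak et al. [5] give online learners, and Dinitz et al. [6] learn portfolios of seeds. The learners in [1, 3–6] minimize a distance to optimal duals. Our second result applies to such objectives whenever ties are broken using only the set of optimal solutions.

Closest in motivation is work of Parker et al. [7] on the simplex method. They show that overlap with the optimal basis can rank starting points incorrectly, and they train on measured solver cost.

**Data-driven algorithm design.** Gupta and Roughgarden [8] introduced the use of pseudo-dimension for learning algorithm parameters, and Sakaue and Oki [9] apply it to heuristic search. The general method of Balcan et al. [10] counts the hyperplanes on which the execution can change. Here these involve the costs of alternating paths, so a direct count gives only $O(n^2\log n)$. For integer seeds in $[-C,C]^n$, counting seeds gives $O(n\log C)$. Our bound needs neither integrality nor a bound on the numbers.

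**Techniques.** Lemma 5 is a form of the known monotonicity of steepest ascent for L-concave functions [11]; we include a direct proof. Counting parametric optima through the lattice points of a Minkowski sum is familiar from parametric inference [12]. The network in Section 4 follows Zadeh [13] and Disser and Skutella [14].

### 1.3 Roadmap

Section 2 fixes the algorithm. Section 3 proves the three parts of Theorem 1, and Section 4 treats $b$-matching.

## 2 Preliminaries

**Notation.** The vertex set is $V=L\cup R$, with $|L|=|R|=h$ and $n=2h$. An *instance* $c$ consists of an edge set $E\subseteq L\times R$ containing a perfect matching, and real costs $c_{ij}$. As in [3], $E$ may vary between instances. We return to fixed graphs at the end of Section 3.2.

Prices $y\in\mathbb R^V$ are *feasible* if $y_i+y_j\le c_{ij}$ on $E$. An *optimal dual* is a feasible $y$ maximizing $\sum_v y_v$. Edges with $y_i+y_j=c_{ij}$ form the *tight graph*, and $\Gamma(S)$ is the neighborhood of $S$ in that graph. A *seed* is any $\hat y\in\mathbb R^V$.

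**The algorithm.** We study the repair step and Hungarian method of [1], with ties broken by vertex number and the standard choice of minimum vertex cover.

> **Algorithm 1.** Input: an instance $c$ and a seed $\hat y$.
>
> *Repair.* Set $y=\hat y$, $r_{ij}=\hat y_i+\hat y_j-c_{ij}$ and $F=\{ij\in E:r_{ij}>0\}$. While $F\ne\emptyset$, start a walk at the lowest-numbered vertex met by $F$. As long as $F$ meets the current vertex $i$:
> 1. Choose $ij\in F$ with the largest $r_{ij}$, and set $y_i=\hat y_i-r_{ij}$.
> 2. Delete all edges at $i$ from $F$, and move to $j$.
>
> *Hungarian method.* While the tight graph has no perfect matching:
> 1. Take a maximum matching $M$ of the tight graph. Let $S\subseteq L$ consist of the vertices reachable from free left vertices by tight alternating paths.
> 2. Raise the prices in $S$ and lower those in $\Gamma(S)$ by the same amount, until an edge from $S$ to $R\setminus\Gamma(S)$ becomes tight.

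We use some standard facts. The set $S$ is the unique inclusion-minimal maximizer of $|S|-|\Gamma(S)|$, so it does not depend on $M$. We may therefore assume that $M$ starts as any tight matching and changes only by augmentations. The set $\Gamma(S)$ contains no free vertex, and it grows strictly between augmentations.

Let $T(\hat y,c)$ be the number of iterations. Let $P(\hat y,c)$ be the number of phases, that is, of iterations after which the maximum matching is larger. Then $P\le h$ and $P\le T\le h^2$.

The *transcript* of a run consists of the initial set $F$, the repair walks, and the sequence of tight graphs. A *cost measure* is any real function of the instance and the transcript. Both $T$ and $P$ are cost measures.

**Continuous time.** We let prices move at unit speed, so an iteration with step $\epsilon$ lasts for time $\epsilon$. The *matching time* $t_k$ is the time at which $M$ reaches size $k$. Thus $P$ is the number of distinct positive matching times. On this clock, each connected component of $E$ is repaired and evolves exactly as it would alone.

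**Pseudo-dimension.** A class of real functions *shatters* $x_1,\dots,x_s$ if, for some thresholds $\rho_a$, the comparisons $f(x_a)\le\rho_a$ realize all $2^s$ patterns as $f$ ranges over the class. The pseudo-dimension is the largest such $s$. For a cost measure, the class has one function of the instance for each seed.

**Theorem 2** ([15]; see also [1]). *Suppose a class of functions with values in $[0,H]$ has pseudo-dimension $d$. With $O((H/\epsilon)^2(d+\log(1/\eta)))$ independent samples, all its empirical means are within $\epsilon$ of their expectations with probability at least $1-\eta$.*

## 3 Learning the Fastest Seed

Section 3.1 bounds the sample complexity. Section 3.2 builds distributions whose fast seeds encode solutions of a constraint system. Sections 3.3 and 3.4 derive the two impossibility results from them.

### 3.1 Counting Executions (Generalization)

**Theorem 3.** *For any $s$ instances, at most $(sn)^{O(n)}$ different $s$-tuples of transcripts arise as the seed ranges over $\mathbb R^V$. Hence every cost measure has pseudo-dimension $O(n\log n)$. For $T$ and $P$ the pseudo-dimension is $\Theta(n\log n)$.*

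Together with Theorem 2, this gives a learning guarantee.

**Corollary 4.** *After $O((n/\epsilon)^2(n\log n+\log(1/\eta)))$ samples from any distribution, a seed $\hat y$ minimizing the empirical number of phases satisfies*
$$\mathbb E_c\,P(\hat y,c)\le\inf_{y}\mathbb E_c\,P(y,c)+\epsilon$$
*with probability at least $1-\eta$. The same holds for $T$ with $(n^2/\epsilon)^2$ in place of $(n/\epsilon)^2$.*

The bound for phases is the bound that [1] proves for the $\ell_1$ proxy, without the factor of the squared maximum cost.

#### 3.1.1 Describing one execution

Suppose the Hungarian method starts from feasible prices $y$. Put $w_{ij}=c_{ij}-y_i-y_j$, and let $W_k$ be the minimum $w$-weight of a matching of size $k$. Let $p_v(t)\ge0$ be the amount by which the price of $v$ has moved by time $t$, upward in $L$ and downward in $R$. Consider the linear program
$$\max\ \sum_{i\in L}p_i-\sum_{j\in R}p_j\quad\text{s.t.}\quad p_i-p_j\le w_{ij}\ \ (ij\in E),\qquad 0\le p_v\le t\ \ (v\in V).\tag{$B_t$}$$

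The next lemma describes the current prices without reference to earlier iterations.

**Lemma 5.** *For $0\le t\le t_h$, the vector $p(t)$ is the coordinatewise least optimal solution of $(B_t)$, and the optimal value is $\min_k\{W_k+t(h-k)\}$. Every matching held by the algorithm has minimum $w$-weight for its size, and $t_k=W_k-W_{k-1}$.*

*Proof.* For any matching $M$ and feasible $p$, the objective is at most $w(M)+t(h-|M|)$. Equality holds exactly when
$$p_i-p_j=w_{ij}\text{ on }M,\qquad p_i=t\text{ for free }i\in L,\qquad p_j=0\text{ for free }j\in R.\tag{1}$$

The current matching satisfies (1) with $p(t)$, since a free left vertex has always been in $S$ and a free right vertex has never been in $\Gamma(S)$. This proves the optimality of $p(t)$ and of the matching, and gives the value. At time $t_k$, sizes $k-1$ and $k$ both attain that value, so $t_k=W_k-W_{k-1}$.

It remains to show that $p(t)$ is least. Form a digraph with an arc $i\to j$ for each tight edge and an arc $j\to i$ for each edge of the current matching $M$. Call a vertex a *source* if it is a free left vertex or has not moved. We claim that every vertex is always reachable from a source. Initially every vertex is a source.

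During a dual update, the moving set $Z=S\cup\Gamma(S)$ remains reachable from free left vertices. No arc leaves $Z$ when the update starts. A path from a source to a vertex outside $Z$ therefore avoids $Z$ and is unaffected.

After an augmentation, every vertex of the augmenting path is reachable from its right endpoint, which has not moved. An old witnessing path that met the augmenting path can be resumed at its last meeting point. This proves the claim.

Now let $q$ be any optimal solution. It satisfies (1) with $M$, so $q_v\ge p_v(t)$ at every source. The inequality propagates along an arc $i\to j$ because $q_j\ge q_i-w_{ij}$, with equality for $p(t)$. It propagates along an arc $j\to i$ because $q_i=q_j+w_{ij}$. Hence $q\ge p(t)$. ∎

**Lemma 6.** *Fix an instance and matchings $M_0,\dots,M_h$ with $|M_k|=k$. Let $Y$ be the set of feasible $y$ for which $w(M_k)=W_k$ for all $k$. There are $O(n^{10})$ affine functions of $y$ whose signs determine the sequence of tight graphs for every start $y\in Y$.*

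*Proof.* Assume $Y\neq\emptyset$. Let $D_k$ have an arc $i\to j$ of length $c_{ij}$ for every edge, and an arc $j\to i$ of length $-c_{ij}$ for every edge of $M_k$. It has no negative cycle, since $M_k$ is a cheapest matching on its vertex set. Let $d_k$ denote distance in $D_k$, which does not depend on $y$.

Put $\pi_v=y_v$ on $L$ and $\pi_v=-y_v$ on $R$. Replacing $c$ by $w$ changes the distance from $u$ to $v$ into $d_k(u,v)-\pi_u+\pi_v$.

Fix $y\in Y$ and $0\le t\le t_h$, and choose $k$ minimizing $w(M_k)+t(h-k)$. The optimal solutions of $(B_t)$ are exactly the feasible vectors satisfying (1) with $M_k$. Let $\chi_k$ indicate the left vertices that are free in $M_k$. The conditions then consist of:

- the lower bounds $p_u\ge t\chi_k(u)$;
- for each arc $u\to v$ of $D_k$, the requirement that $p_v$ be at least $p_u$ minus the arc's $w$-length;
- upper bounds on single coordinates.

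The least solution of the first two groups lies below $p(t)$, so it also satisfies the third. By Lemma 5,
$$p_v(t)=\max_u\{t\chi_k(u)+\pi_u-\pi_v-d_k(u,v)\},\tag{2}$$
where $u$ ranges over the vertices that reach $v$, including $v$. Every term is affine in $(y,t)$.

The tight graph at time $t$ is therefore determined by the signs of $O(n^5)$ affine functions of $(y,t)$. These compare two candidates for $k$, or compare two terms of (2), or compare a term for $i$ minus a term for $j$ with $w_{ij}$. Add the function $t$ to this list.

Each listed function either does not involve $t$, or has a single root in $t$ that is affine in $y$. Take the functions of the first kind and all pairwise differences of roots. The signs of these $O(n^{10})$ functions determine the order of all sign changes as $t$ increases from zero. They thus determine the succession of tight graphs in continuous time.

The iterations can be read off from this succession. Each ends when its set $S$ gains a neighbor, and the run stops at the first graph with a perfect matching. ∎

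#### 3.1.2 Describing many executions at once

Listing the matchings $M_k$ separately for $s$ instances would give a count exponential in $s$. We avoid this by using the fact that the instances share their parameters.

**Lemma 7.** *Consider $s$ instances on $n$ vertices and a set $\Theta\subseteq\mathbb R^d$. Suppose that, for $\theta\in\Theta$, the Hungarian method on instance $a$ starts from the feasible prices $A^a\theta+b^a$, where $A^a$ has entries in $\{-1,0,1\}$. Then at most $(sn)^{O(d)}$ different $s$-tuples of tight-graph sequences arise.*

*Proof.* A *family* $\mathbf M=(M^a_k)$ specifies one matching of each size $k$ in each instance $a$. Its total $w$-weight has the form
$$\kappa(\mathbf M)-\langle z(\mathbf M),\theta\rangle,\qquad z(\mathbf M)=\sum_{a,k}(A^a)^{\top}\mathbf 1_{V(M^a_k)},$$
where $\kappa(\mathbf M)$ is independent of $\theta$. The vector $z(\mathbf M)$ is integral, with entries of absolute value at most $sn^2$. For each value of $z$ that occurs, store one family with that value and the smallest $\kappa$. We store at most $(2sn^2+1)^d$ families.

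Given $\theta$, take a family of minimum total weight. The stored family with the same $z$ also has minimum total weight. Since the members of a family can be chosen independently, each member of the stored family has minimum weight for its instance and size.

Thus one stored family satisfies the hypothesis of Lemma 6 in all $s$ instances at once. Given this family, the signs of $O(sn^{10})$ affine functions of $\theta$ determine all the sequences. Any $q$ affine functions on $\mathbb R^d$ have at most $(2q+1)^d$ sign vectors. Multiplying the two counts proves the lemma. ∎

#### 3.1.3 Proof of Theorem 3

The set $F$ and the repair walks are determined by the signs of the functions $r_e$ and $r_e-r_f$. Over all instances, these divide the seeds into $(sn)^{O(n)}$ classes. Within a class, each repaired price $y_i$ equals either $\hat y_i$ or $c_{ij}-\hat y_j$ for a fixed $j$. Applying Lemma 7 to each class, with $d=n$, gives the count. Shattering requires $2^s\le(sn)^{O(n)}$, so $s=O(n\log n)$.

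For the lower bound, let $E$ consist of $h$ disjoint edges. From a feasible seed, both $T$ and $P$ equal the number of distinct positive values of $w_e$. Let $K=2^\lambda$ be the largest power of two that is at most $h/2$. For $1\le g\le K$ and $0\le\beta<\lambda$, define instance $(g,\beta)$ as follows.

- For $1\le f\le K$, edge $f$ has cost $fK$.
- Another $K/2$ edges have the costs $gK+a$, one for each $a\in\{0,\dots,K-1\}$ whose bit $\beta$ is 1.
- All other edges have cost zero.

Given $a_1,\dots,a_K\in\{0,\dots,K-1\}$, give the left endpoint of edge $f$ price $-a_f$, and give all other vertices price zero. On instance $(g,\beta)$ this seed has
$$T=P=3K/2-(\text{bit }\beta\text{ of }a_g).$$
These $K\lambda=\Omega(n\log n)$ instances are therefore shattered. ∎

We remark that the tightening heuristic replaces each left price by $\min_j(c_{ij}-y_j)$. Another $O(n^3)$ signs per instance determine the minimizers, after which Lemma 7 applies unchanged.

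### 3.2 Encoding Constraints in the Running Time

Put $\Delta=2n^3$. A *gadget* is a complete bipartite component on $(u_1,u_2,u_3)$ in $L$ and $(v_1,v_2,v_3)$ in $R$, with cost matrix
$$\begin{pmatrix}\Delta-\xi&\Delta&\Delta\\ \Delta&8\Delta&8\Delta\\ \Delta&8\Delta&8\Delta\end{pmatrix}.$$
We call $e=u_1v_1$ its *special edge*. In a *live* gadget, $\xi$ is uniform on $\{1,\dots,n^3\}$. In a *dead* gadget, $\xi=0$.

First, the noise is invisible at the optimum.

**Lemma 8.** *The optimal matchings and optimal duals of a gadget do not depend on $\xi$.*

*Proof.* Perfect matchings avoiding $e$ cost $10\Delta$, and those using it cost $17\Delta-\xi>10\Delta$. Each of the other eight edges lies in an optimal matching, so all eight are tight in every optimal dual. Conversely, making them tight forces $y_{u_1}+y_{v_1}=-6\Delta$, which satisfies the constraint of $e$. ∎

Write $a_i=\hat y_{u_i}$ and $b_j=\hat y_{v_j}$. Some seeds never encounter the noise.

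**Lemma 9.** *Suppose that all $a_i\in[-5\Delta,0]$, all $b_j\in[-\Delta,0]$, and*
$$a_1\le\min(a_2,a_3)-\Delta\qquad\text{or}\qquad b_1\le\max(b_2,b_3)-\Delta.\tag{3}$$
*Then the special edge is never tight.*

*Proof.* The seed is feasible, so there is no repair. Run the algorithm with $e$ deleted. Since $c_e>0$, it suffices to show that $y_{u_1}+y_{v_1}\le0$ throughout this run.

Up to time $7\Delta$, no edge of cost $8\Delta$ is tight. The run therefore takes place on two separate stars, centered at $u_1$ and $v_1$.

In the first star, $u_1$ is matched as soon as it has a tight edge, and $v_2,v_3$ do not move. In the second, at least one of $u_2,u_3$ remains free and has moved by $t$. Feasibility gives
$$y_{u_1}\le\min\{a_1+t,\ \Delta-\max(b_2,b_3)\},\qquad y_{v_1}\le\min\{\Delta-\min(a_2,a_3)-t,\ b_1\}.$$
Add the first terms if the first alternative in (3) holds, and the second terms otherwise. This gives $y_{u_1}+y_{v_1}\le0$.

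Every star edge has initial slack at most $7\Delta$. By time $7\Delta$, each star thus has a matched edge, and the free one of $u_2,u_3$ is tight with $v_1$. So $v_1\in\Gamma(S)$, and it stays there until the gadget's last augmentation. Its price falls at unit speed during this period, so the sum cannot increase. ∎

A seed *trips* a gadget if $a_1\ge a_2,a_3$ and $b_1\ge b_2,b_3$. A tripped gadget is likely to need a phase of its own, however large or infeasible the seed is.

**Lemma 10.** *Fix a seed that trips a live gadget, and a set $A$ of at most $n/2$ real numbers. With probability at least $1/2$, one of the gadget's three matching times lies outside $A$.*

*Proof.* For every $\xi\ge1$, the value $r_e=a_1+b_1-\Delta+\xi$ is strictly larger than $r_f$ for every other edge $f$ of the gadget.

First consider the values of $\xi$ with $r_e\le0$. There is no repair, and the first matching time is $-r_e$. It lies in $A$ for at most $|A|$ of these values.

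Now consider the values with $r_e>0$. The first endpoint of $e$ that the repair processes selects $e$ and is lowered by $r_e$. All other choices and reductions are independent of $\xi$. The sum of the repaired prices is therefore a constant minus $\xi$. By Lemma 5,
$$t_1+t_2+t_3=W_3=10\Delta-\sum_v y_v=\text{constant}+\xi,$$
where the sum is over the gadget. So all three times lie in $A$ for at most $|A|^3$ of these values.

The total probability is at most $(|A|+|A|^3)/n^3\le1/2$. ∎

**Constraint systems.** A *system* has $N$ left blocks, $N$ right blocks, and a set of *conflicts* $(X,\alpha,Y,\beta)$. Here $X$ is a left block, $Y$ is a right block, and $\alpha,\beta\in\{0,1,2\}$. Each block occurs in at most 10 conflicts, and each conflict is marked live or dead. A labeling of the blocks by $\{0,1,2\}$ *violates* a conflict if it gives $\alpha$ to $X$ and $\beta$ to $Y$.

We turn a system into a distribution on instances with $n=12N$ vertices.

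- Each left block has six left vertices $x_i$, $i\in\mathbb Z_6$. The vertices $x_{2\alpha}$ and $x_{2\alpha+1}$ carry label $\alpha$.
- Each right block has three right vertices $z_\beta$, $\beta\in\mathbb Z_3$. The vertex $z_\beta$ carries label $\beta$.
- There are $3N$ spare right vertices.

A conflict $(X,\alpha,Y,\beta)$ defines two *tests*, one for each $i\in\{2\alpha,2\alpha+1\}$. The test consists of the triples $(x_i,x_{i+1},x_{i+2})$ in $X$ and $(z_\beta,z_{\beta+1},z_{\beta+2})$ in $Y$.

To draw an instance, each block that has tests picks one uniformly and independently. Every test picked by both of its blocks becomes a gadget. The gadget is live or dead according to its conflict, and has independent noise. All remaining vertices are paired in index order by isolated edges of cost $\Delta$.

A seed *induces* a labeling: each block takes the label of its highest-priced vertex, with ties broken by index.

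**Proposition 11.** *For the distribution of any system:*

1. *If some labeling violates no live conflict, then some seed has $T\le14$ on every instance.*
2. *If a seed induces a labeling that violates at least $\gamma N$ live conflicts, then it has $P=\Omega(\gamma n)$ with probability $1-e^{-\Omega(\gamma n)}$.*

*Proof.* For the first part, consider a left block labeled $\alpha$. Give $x_{2\alpha+1-j}$ price $-j\Delta$ for $j=0,\dots,5$. Every vertex of the block with another label is then at least $\Delta$ below both of its two successors. In a right block labeled $\beta$, give $z_\beta$ price zero and the other two vertices price $-\Delta$. Give the spare vertices price zero.

Every live gadget satisfies (3), so its special edge never becomes tight. All other costs and all initial prices are multiples of $\Delta$. Hence each iteration lasts a positive multiple of $\Delta$.

Each component is complete bipartite, with initial slacks at most $14\Delta$. An unfinished component at time $t$ has a free left vertex that has moved by $t$ and a free right vertex that has not moved. Feasibility of the edge between them gives $t\le14\Delta$. Thus $T\le14$.

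For the second part, each violated live conflict has a test that the seed trips. Greedily choose at least $\gamma N/20$ such tests with no block in common. Reveal their blocks' picks and their noise one test at a time.

Each chosen test becomes a gadget with conditional probability at least $1/400$. Let $A$ consist of zero and the matching times of the chosen gadgets revealed so far, so $|A|\le n/2$. By Lemma 10, the test contributes a new positive matching time with conditional probability at least $1/800$. Therefore $P$ stochastically dominates a binomial variable with mean at least $\gamma N/16000$. A Chernoff bound finishes the proof. ∎

The construction also fits the conventions of [1], where seeds lie in $[-C,C]^V$ and missing edges are replaced by edges of cost $Cn^2$. Take $C=8\Delta$. For such seeds no added edge is violated, repaired prices lie in $[-3C,C]$, and every component finishes by time $7C$. Price sums never exceed $9C$, so no added edge becomes tight. Under those conventions, the next two theorems hold on a fixed complete bipartite graph.

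### 3.3 Optimal Duals Do Not Reveal a Fast Seed (Information)

Call a learner *solution-based* if, for each sample, it sees only the edge set, the set of optimal matchings, and the set of optimal duals. It may be randomized and use any amount of data and time.

**Theorem 12.** *There is a constant $\delta>0$ such that the following holds for all large $n$ divisible by 12. For every solution-based learner that outputs at most $2^{\delta n}$ seeds, there is a distribution with integer costs in $[0,16n^3]$ for which:*

- *one fixed seed has $T\le14$ on every instance;*
- *with probability at least $1-2^{-\delta n}$ over training and a fresh instance, every output seed has $P\ge\delta n$.*

*Proof.* Pair the blocks as $(X_1,Y_1),\dots,(X_N,Y_N)$, and include all nine conflicts for each pair. Choose a secret $\sigma=(\sigma_1,\dots,\sigma_N)$ uniformly, with $\sigma_i\in\{0,1,2\}^2$. In pair $i$, mark the conflict $\sigma_i$ dead and the other eight live.

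The labeling $\sigma$ violates no live conflict, so Proposition 11 gives the first claim.

By Lemma 8, what the learner sees has the same law for every $\sigma$. Its output is therefore independent of $\sigma$. A fixed seed induces a labeling that violates a live conflict in each pair independently with probability $8/9$. It thus violates at least $N/2$ live conflicts, except with probability $e^{-\Omega(n)}$.

By Proposition 11, this seed has $P=\Omega(n)$ except with probability $e^{-\Omega(n)}$ over $\sigma$ and the fresh instance. For small enough $\delta$, a union bound covers all output seeds. Some value of $\sigma$ has failure probability at most the average, and we use its distribution. ∎

No choice of distance to the optimal duals avoids this theorem. In contrast, Corollary 4 learns these distributions from polynomially many samples by measuring the running time itself.

### 3.4 Finding a Fast Seed Is Hard (Computation)

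We use the following result of Feige [16]. Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses.

**Theorem 13.** *There is a constant $\delta>0$ for which it is NP-hard to distinguish the following cases, given a circuit that samples instances.*

- *Some seed has $T\le14$ on every instance in the support.*
- *Every seed in $\mathbb R^V$ has $P\ge\delta n$ with probability at least $1-2^{-\delta n}$.*

Here the circuit may draw uniform integers from polynomially bounded ranges.

*Proof.* Given a formula with $N$ clauses, create a left block for each clause and a right block for each variable. Add right blocks without conflicts until there are $N$.

A clause's label selects one of its three literals. A variable's label means false if it is 0, and true otherwise. Add a live conflict whenever the variable's label falsifies the selected literal. Each block occurs in at most 10 conflicts.

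A satisfying assignment gives a labeling with no violation. Conversely, every labeling defines an assignment, and each clause falsified by that assignment contributes a violated conflict. Proposition 11 gives both cases. ∎

**Corollary 14.** *Suppose a randomized polynomial-time learner has the following guarantee on every distribution in the first case of Theorem 13. With probability at least $2/3$, it outputs a list $\mathcal L$ of seeds with*
$$\mathbb E_c\min_{y\in\mathcal L}P(y,c)\le\delta n/2.$$
*Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Run the learner within its time bound and draw a fresh instance. Accept if some listed seed has $P<\delta n$. In the first case, Markov's inequality gives acceptance probability at least $1/3$. In the second, a union bound gives at most $\mathrm{poly}(n)2^{-\delta n}$. Repetition separates the cases. ∎

## 4 Extending to $b$-Matching

In perfect $b$-matching, vertex $v$ must be covered $b_v$ times, and edges may be used repeatedly. Fix integer demands $1\le b_v\le B$, and allow the two sides to have different sizes.

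The dual constraints are unchanged, so we keep the repair step of Algorithm 1. We then run the primal-dual scheme of [1], taking $S$ to be the minimal maximizer of $b(S)-b(\Gamma(S))$.

The proxy loss in [1] has pseudo-dimension $O(n\log n)$ for all demands. The true running time behaves differently.

**Theorem 15.** *Every cost measure for $b$-matching has pseudo-dimension $O(n\log(nB))$. For large even $n$ and $B\le2^n$, there are demands for which the number of phases has pseudo-dimension $\Omega(n\log(nB))$.*

For the lower bound we need a small network with prescribed *marginal costs*. These are the increments in the minimum cost of a flow as its value increases by one.

**Lemma 16.** *Let $\mu>0$, and let $d_1,\dots,d_q>0$ satisfy $d_i>d_1+\dots+d_{i-1}$. There is a network with $2q+2$ nodes, $4q+1$ arcs and nonnegative costs whose marginal costs are the $2^q$ numbers $\mu+\sum_{i\in I}d_i$, for $I\subseteq\{1,\dots,q\}$. Its graph and capacities depend only on $q$. Every node has outgoing capacity at most $2^q$, with equality at the source.*

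*Proof.* Start with a single arc of capacity 1 and cost $\mu$. Suppose the current network has source $s$, sink $t$, maximum flow $U=2^{i-1}$ and set of marginal costs $A$. Put $x=(\min A+\max A+d_i)/2$, which exceeds $\max A$.

Add a new source $s'$, a new sink $t'$, and four arcs of capacity $U$. The arcs $s's$ and $tt'$ cost zero, and the arcs $s't$ and $st'$ cost $x$.

A flow of value $j\le2U$ can send $\phi\ge0$ units through the old network exactly when $\phi\le\min(j,2U-j)$. It pays $x(j-\phi)$ on the new arcs. Since $x>\max A$, the largest possible $\phi$ is optimal. The new marginal costs are therefore $A\cup(2x-A)$. The set $A$ is symmetric about its midpoint, so $2x-A=A+d_i$. The remaining claims follow from the construction. ∎

*Proof of Theorem 15.* After the repair, replace each vertex $v$ by $b_v$ copies with the same price and incident costs. The minimal maximizer of $|S|-|\Gamma(S)|$ is unique, so it is invariant under permuting copies. It therefore consists of the copies of the set chosen by the $b$-matching algorithm, and the two runs coincide.

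Apply Lemma 7 within each repair class, with $n$ parameters and at most $nB$ vertices. There are $(snB)^{O(n)}$ joint transcripts, which gives the upper bound.

Theorem 3 already gives a lower bound of $\Omega(n\log n)$. It remains to prove $\Omega(nq)$ for $q=\min(\lfloor\log_2B\rfloor,\lfloor n/20\rfloor)$.

Convert the network of Lemma 16 into a $b$-matching component on $6q+2$ vertices, as follows.

- Each arc becomes a left vertex whose demand is its capacity.
- Each node other than the source becomes a right vertex. Its demand is its outgoing capacity, except that the sink has demand $2^q$.
- Each arc is joined to its head at the arc's cost. It is also joined to its tail at cost zero, unless the tail is the source.

Start from zero prices, and assign each arc not leaving the source entirely to its tail. This partial $b$-matching is tight. Augmentations keep saturated vertices saturated. Partial $b$-matchings that keep those vertices saturated and have $j$ more units correspond exactly to integral flows of value $j$, at the same cost. By Lemma 5, the positive matching times of the component are its marginal costs.

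Put $K=2^{q+1}$. Add $\lfloor n/4\rfloor$ isolated unit-demand edges, where edge $f$ has cost $fK$. Give its left endpoint price $-a_f$, for some $a_f\in\{0,\dots,K-1\}$. Pair any remaining vertices by unit-demand edges of cost zero. All other prices are zero.

For $1\le g\le\lfloor n/4\rfloor$ and $0\le\beta\le q$, instance $(g,\beta)$ uses $\mu=gK+2^\beta$ and the increments $2^i$ with $0\le i\le q$, $i\ne\beta$. The network's positive matching times are then exactly the numbers $gK+a$ with $0\le a<K$ and bit $\beta$ of $a$ equal to 1. Hence
$$P=2^q+\lfloor n/4\rfloor-(\text{bit }\beta\text{ of }a_g),$$
and these $\lfloor n/4\rfloor(q+1)$ instances are shattered. ∎

## 5 Conclusion and Future Work

The fastest seed for the Hungarian method can be learned from polynomially many samples, and any seed that is fast on such a sample is fast on the distribution. In general, however, it cannot be found from optimal solutions alone, nor in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This gives a reason for using tractable proxies, and shows how much they can lose.

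Several questions remain. Our gaps are optimal for phases, but there can be order $n^2$ iterations, and we do not know whether the iteration count is hard to approximate within that larger factor. We have not extended the lower bounds to the tightening heuristic. Although the pseudo-dimension is tight, the sample bound in Corollary 4 may not be. Finally, it would be useful to identify natural distributions on which a proxy does find a nearly fastest seed.
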